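# S4 with Three Arguments: Liftable, but Not by Domain Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

The S4 clause was the standard example of a tractable theory that the rules of lifted inference could not handle, until Kazemi, Kimmig, Van den Broeck and Poole lifted it with domain recursion. We ask what happens when its predicate takes a third argument. Counting stays easy: ternary S4 has a polynomial-time model count, and once the rankings implicit in the clause are made explicit, it is domain-liftable for all weights. The ranked theory belongs to a new liftable class, $M^3C^2$, which extends two-variable logic with counting and a linear order. Domain recursion, however, fails. On populations of size $n$, every computation by case-analysis, decomposition, domain recursion and caching up to renaming of individuals takes $2^{\Omega(n)}$ steps. These rules are therefore incomplete. The bound needs no complexity assumption and is tight in our model of computation. We also show that the rules need $2^{\Omega(n^2)}$ steps on transitivity.

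## 1 Introduction

Lifted inference computes the weighted model count of a first-order theory by treating interchangeable individuals together. A theory is *domain-liftable* if some algorithm does this in time polynomial in the population sizes [24]. Rule-based engines decompose the theory, split it into cases, and solve symmetric subproblems only once. Whether such rules lift everything that can be lifted is a basic question about them.

Beame et al. [3] found a domain-liftable clause, S4, to which the rules of the time did not apply. Kazemi et al. [13] showed that *domain recursion* closes this gap, and left open which theories remain beyond it. The rule has since been generalized and automated [10]. Further liftable classes have been obtained by interpolation, determinants and dynamic programming [16, 20, 21, 22]. To our knowledge, no liftable theory has been proved to be out of reach of domain recursion.

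Existing lower bounds do not address this. Complexity-theoretic bounds [3, 12, 15] are conditional, and concern theories believed to be hard for every algorithm. Bounds on ground decomposable circuits (DNNFs) ignore symmetry. Indeed, size $2^{\Omega(n)}$ is already needed for linear orders [9] and for a two-variable sentence [19].

This paper studies the S4 clause for a predicate with $d$ arguments. For $d=3$ its models are relabelled plane partitions. This gives polynomial-time counting and a new liftable class $M^3C^2$, which extends the class of Tóth and Kuželka [20] by monotone ternary predicates.

Our main result is that the shortest *lifted derivation* of $d$-ary S4 has size $2^{\Theta(n^{d-2})}$ for every $d\ge3$. Lifted derivations include all runs of the rules in [13], whatever heuristics guide them.

The proof starts from the rectangle method for DNNFs [6]. If the order of each population were fixed and renaming were forbidden, a treewidth argument as in [1] would suffice. But one cached subproblem stands for up to $(n!)^3$ ground subproblems, far more than the $2^{\Omega(n)}$ that we want to prove. The new step shows that a useful subproblem determines the relevant part of its own renaming, up to $o(n)$ bits.

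## 2 Background and Notation

A **population** is a finite set of individuals, and each logical variable ranges over one population. Unlike [13], we allow different variables to denote the same individual. Each predicate $\mathsf F$ has rational weights $\Phi(\mathsf F)$ and $\overline\Phi(\mathsf F)$ for its true and false ground atoms. The **weighted first-order model count (WFOMC)** sums, over all models, the product of the weights of all ground atoms.

A **ranking** is a predicate $\le$ constrained to be a linear order on a population. We write $[n]=\{1,\dots,n\}$. A **down-set** of a product of integer intervals is a subset that is closed under decreasing a coordinate.

### 2.1 The Inference Rules

We write $\mathcal R^D$ for the following rules of [13].

- **Case-analysis** branches on a ground atom. Its lifted form branches on all groundings of a one-variable atom, and evaluates one branch for each number of true groundings.
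- **Decomposition** multiplies the counts of components with no atom in common. Its lifted form evaluates one of many symmetric components.
- **Unit propagation**, **smoothing**, **shattering** and **grounding** simplify or rewrite the theory.
- **Domain recursion** rewrites the theory with one individual made explicit.
- **Caching** reuses the count of an earlier subproblem that is the same up to renaming individuals.

We also include subsumption, removal of tautologies, and the Skolemization rewriting of [23], all of which are used in [13] to lift S4.

### 2.2 Results That We Use

The logic $C^2$ has two variables and counting quantifiers.

**Fact 1** [16, 20]. *Fix a $C^2$ sentence in which one predicate is a ranking. The number of its models of size $n$ with a prescribed number of true atoms for each predicate can be computed in time polynomial in $n$.*

**Fact 2** (MacMahon [18]). *Summing over the down-sets $D$ of $[a]\times[b]\times[c]$,*
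$$P_{a,b,c}(q):=\sum_D q^{|D|}=\prod_{i=1}^a\prod_{j=1}^b\prod_{k=1}^c\frac{1-q^{i+j+k-1}}{1-q^{i+j+k-2}}.$$

**Fact 3** (Lindström, Gessel and Viennot [11, 17]). *Take $c$ sources and $c$ sinks in an edge-weighted acyclic digraph. Suppose that every family of vertex-disjoint paths from the sources to the sinks joins the $k$-th source to the $k$-th sink, for all $k$. Then the total weight of these families is the determinant of the matrix of total source-to-sink path weights.*

## 3 The S4 Clause with More Arguments

Let $\mathsf S$ take $d$ arguments from disjoint populations $\Delta_1,\dots,\Delta_d$. We call the argument positions **axes**. For $x\in\Delta_e$ and a tuple $u$ from the other populations, $\mathsf S_e(x,u)$ denotes the atom with $x$ on axis $e$ and $u$ on the others. The **slice** of $x$ in an interpretation is the set of all $u$ for which this atom is true.

**Definition 1.** The theory $S4_d$ has, for each axis $e$, the clause
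$$\forall x,x',u,u':\quad \mathsf S_e(x,u)\vee\neg\mathsf S_e(x',u)\vee\mathsf S_e(x',u')\vee\neg\mathsf S_e(x,u').$$
The ranked theory $RS4_d$ has a ranking of each population and, for each axis $e$, the **monotonicity clause**
$$\forall x,x',u:\quad x\le x'\wedge\mathsf S_e(x',u)\Rightarrow\mathsf S_e(x,u).$$

For $d=2$, both clauses of $S4_d$ are the S4 clause. In general, $S4_d$ says that any two slices on the same axis are nested. We can then rank each population by decreasing slices. So the models of $S4_d$ are exactly the restrictions to $\mathsf S$ of the models of $RS4_d$.

**Example 1.** Let $\mathsf{Pass}(s,t,g)$ mean that student $s$ would pass task $t$ under grader $g$. Then $S4_3$ says that students can be compared by ability, tasks by difficulty, and graders by leniency. The theory $RS4_3$ names these three rankings.

**Proposition 1.** *Let $n_e=|\Delta_e|$, and let $\epsilon(n,a)$ be $(-1)^{n-a}$ times the number of surjections from $[n]$ to $[a]$. The number of models of $S4_3$ is*
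$$\sum_{a=1}^{n_1}\sum_{b=1}^{n_2}\sum_{c=1}^{n_3}\epsilon(n_1,a)\,\epsilon(n_2,b)\,\epsilon(n_3,c)\,P_{a,b,c}(1),$$
*which can be computed in polynomial time. The theory $RS4_3$ is domain-liftable for all weights.*

For equal population sizes $1,2,3$, the formula gives $2$, $104$ and $127028$. The models of binary S4 are the lonesum matrices [7]. The lonesum tensors considered by Knuth [14] are a different generalization, with counts $2$, $104$ and $126164$.

## 4 $M^3C^2$: A New Domain-Liftable Class

The classes $S^2FO^2$ and $S^2RU$ of [13] connect specially constrained predicates to a liftable background theory through unary literals. We use the same design for monotone ternary predicates.

**Definition 2.** $M^3C^2$ is the class of constant-free theories $\alpha\wedge\beta\wedge\gamma$ of the following form.

- $\alpha$ consists of a ranking of each population and the monotonicity clauses of ternary predicates $\mathsf S^1,\dots,\mathsf S^m$. Arguments may share a population.
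- Each clause of $\beta$ consists of one literal on some $\mathsf S^i(x,y,z)$ and any number of unary literals on $x$, $y$ and $z$.
- $\gamma$ is a $C^2$ sentence over unary and binary predicates, which may include the rankings.

**Theorem 1.** *$M^3C^2$ is domain-liftable.*

The case $m=0$ is $C^2$ with a linear order. The case where $\beta$ and $\gamma$ are empty includes $RS4_3$.

**Example 2.** Add to the ranked version of Example 1 the sentences
$$\forall s,t,g:\ \mathsf{Honours}(s)\wedge\mathsf{WarmUp}(t)\Rightarrow\mathsf{Pass}(s,t,g),$$
$$\forall s,t,g:\ \mathsf{Absent}(s)\wedge\mathsf{Strict}(g)\Rightarrow\neg\mathsf{Pass}(s,t,g),$$
$$\forall s:\ \mathsf{Absent}(s)\Rightarrow\exists^{=1}s'\,\big(s'\le s\wedge\mathsf{Tutors}(s',s)\big).$$
The first two form $\beta$ and the third forms $\gamma$, so the theory is domain-liftable.

## 5 Domain Recursion Does Not Lift Ternary S4

To cover every way of applying the rules, we discard the syntax of a subproblem and keep only its solutions. Let $\Omega$ be the set of ground atoms of one predicate. A **renaming** permutes each population, and thereby permutes $\Omega$. Let $\mathcal M\subseteq\{0,1\}^\Omega$ be closed under renaming.

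**Definition 3.** A **piece** is a pair $(V,A)$, with **scope** $V\subseteq\Omega$ and $A\subseteq\{0,1\}^V$. A **copy** of a piece is its image under a renaming. A **lifted derivation** of $\mathcal M$ is a sequence of pieces ending in $(\Omega,\mathcal M)$, in which each piece is one of the following:

1. a *leaf*, meaning that $|V|\le1$ or $A=\emptyset$;
2. a *union* $(V,\bigcup_iA_i)$ of any number of copies $(V,A_i)$ of earlier pieces;
3. a *product* $(V_1\cup V_2,A_1\times A_2)$ of two copies of earlier pieces, with $V_1\cap V_2=\emptyset$.

Its **size** is the length of the sequence.

This is a DNNF in which gates that differ by a renaming are paid for once. Sharing up to symmetry also underlies the decision diagrams of [2]. The model is generous: a union of exponentially many cases costs one step, the cases may overlap, and finding renamings is free.

**Proposition 2.** *Let $T$ be a universal theory whose models, restricted to $\Omega$, form $\mathcal M$. A run of $\mathcal R^D$ on $T$ that evaluates $t$ subproblems yields a lifted derivation of $\mathcal M$ of size $O(t|\Omega|)$.*

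By [13], the models of $S4_2$ therefore have lifted derivations of polynomial size.

**Theorem 2.** *Fix $d\ge3$, and let all populations have size $n$. The smallest lifted derivation of the set of models of $S4_d$ has size $2^{\Theta(n^{d-2})}$.*

Propositions 1 and 2 and Theorem 2 together give the answer to our question.

**Corollary 1.** *$RS4_3$ is domain-liftable, but every run of $\mathcal R^D$ on it evaluates $2^{\Omega(n)}$ subproblems. The same lower bound holds for $S4_3$, and for every universal theory with auxiliary predicates whose models restrict to exactly those of $S4_3$.*

## 6 Discussion

Kazemi et al. [13] observe that domain recursion saves work on the transitivity clause, although their derivation remains exponential. Our method limits how much any derivation can save.

**Proposition 3.** *On a population of size $n$, every lifted derivation of the set of models of*
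$$\forall x,y,z:\ \neg\mathsf F(x,y)\vee\neg\mathsf F(y,z)\vee\mathsf F(x,z)$$
*has size $2^{\Omega(n^2)}$.*

So on transitivity, $\mathcal R^D$ improves on enumerating all $2^{n^2}$ interpretations by at most a constant factor in the exponent. The closest earlier bound that we know is for the multi-partition communication complexity of triangle-freeness [8].

Our lower bounds concern Definition 3. They do not apply to algorithms that cancel non-models against each other, as a determinant does. Nor do they apply to caches that identify subproblems by more than renaming individuals.

Two questions about liftability remain open. First, for $S4_3$ without rankings, Proposition 1 covers only $\Phi(\mathsf S)=\overline\Phi(\mathsf S)$, because its treatment of ties does not preserve the number of true atoms. Second, we do not know whether $RS4_4$ is domain-liftable. Its WFOMC counts solid partitions in a box.

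## 7 Conclusion

With two arguments, S4 shows that domain recursion adds power to the earlier rules. With three, it shows that the enlarged set of rules is still incomplete. The missing computation is a determinant, which lifts the whole class $M^3C^2$. A next step is to find a general inference rule that recognizes when such a determinant applies.

## 8 Proofs of the Results

### 8.1 Proof of Proposition 1

Take surjections $f_1,f_2,f_3$ from the populations onto $[a],[b],[c]$, and a down-set $D$ of $[a]\times[b]\times[c]$. The preimage of $D$ is a model of $S4_3$. The formula counts all such choices, with sign $(-1)^{n_1+n_2+n_3-a-b-c}$.

Fix a model. It arises from $(f_1,f_2,f_3)$ exactly when, on each axis, $f_e(x)\le f_e(x')$ implies that the slice of $x$ contains that of $x'$. In that case $D$ is unique. Choosing such an $f_e$ amounts to choosing an ordered partition of each class of individuals with equal slices. A class of size $t$ thus contributes the factor $\sum_a\epsilon(t,a)$. This factor is $1$, as we see by putting $z=-1$ in
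$$z^t=\sum_a|\epsilon(t,a)|\binom za.$$
Every model is therefore counted with total weight $1$.

For each choice of rankings, the interpretations of $\mathsf S$ allowed by $RS4_3$ are the down-sets of $[n_1]\times[n_2]\times[n_3]$. All choices of rankings have the same weight. The coefficients of $P_{n_1,n_2,n_3}$ thus give the WFOMC. By Fact 2, all the polynomials $P_{a,b,c}$ needed can be computed in polynomial time. ∎

### 8.2 Proof of Theorem 1

The *type* of an individual consists of its population and the unary predicates that it satisfies. The *profile* of an interpretation lists the types that occur, with the ranks of the first and the last individual of each. There are polynomially many profiles.

The total weight of the models of $\gamma$ and the rankings with a given profile can be computed in polynomial time. To see this, define for each type $\tau$ two unary predicates on its population by
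$$\exists y\,(\tau(y)\wedge x\le y)\qquad\text{and}\qquad\exists y\,(\tau(y)\wedge y\le x).$$
Their cardinalities determine the profile, so Fact 1 applies. If there are several populations, concatenate them into one ordered domain. Mark them by unary predicates of the prescribed sizes, require them to occur consecutively in a fixed order, and require ill-typed atoms to be false. Then divide the count by the number of ways to place the marks.

The clauses of $\beta$ force $\mathsf S^i$ to be true on some triples of types and false on some others. By monotonicity, $\mathsf S^i$ is true throughout a triple of occurring types exactly when it is true at their last individuals. It is false throughout exactly when it is false at their first individuals.

Hence, once all other predicates are fixed, the $\mathsf S^i$ are independent down-sets. Each has a bounded number of prescribed cells, and these depend only on the profile. The following lemma computes the weight of each $\mathsf S^i$. Multiplying these weights by the weight of the profile, and summing over profiles, gives the WFOMC. ∎

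**Lemma 1.** *Fix $\ell$. Given $\ell$ cells of $[a]\times[b]\times[c]$, each prescribed to be present or absent, the number of down-sets of each size that obey the prescription can be computed in time polynomial in $a,b,c$.*

### 8.3 Proof of Lemma 1

We use the standard encoding by lattice paths. For a down-set $D$, let $\lambda_k(i)=|\{j:(i,j,k)\in D\}|$. Path $k$ runs from $(-k,b-k)$ to $(a-k,-k)$ by unit steps east and south. Its $i$-th east step ends at $(i-k,\lambda_k(i)-k)$.

Every step increases $x-y$ by one, and disjoint paths keep their order along the diagonals on which $x-y$ is constant. So the hypothesis of Fact 3 holds. The paths are disjoint exactly when $\lambda_{k+1}(i)\le\lambda_k(i)$ for all $i$ and $k$. Down-sets thus correspond bijectively to disjoint families.

Give an east step at height $h$ the weight $q^{h+c}$. The family of $D$ then has weight $q^{|D|+ac(c-1)/2}$.

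For each prescribed cell $(i,j,k)$, introduce a new variable $t$. Multiply by $t$ the weight of every east step that ends at abscissa $i-k$ and height at least $j-k$. Path $k$ collects this factor exactly when $(i,j,k)\in D$. Among paths $1,\dots,k$, exactly $\min(i,k)$ have an east step ending at that abscissa, including path $k$. The heights of the east steps ending there decrease strictly with the index of the path. Therefore $(i,j,k)\in D$ exactly when the exponent of $t$ is at least $\min(i,k)$.

The determinant in Fact 3 is a polynomial in $\ell+1$ variables, of polynomial degree. We compute it by evaluation and interpolation, and add up the relevant coefficients. ∎

### 8.4 Proof of Proposition 2

Assign to each subproblem the piece $(V,A)$, where $V$ is the set of its ground atoms in $\Omega$ and $A$ is the set of restrictions of its models to $V$. We check each rule.

A cache hit gives a copy of an earlier piece. Case-analysis gives a union. In its lifted form, the branches that are not evaluated are renamings of evaluated ones.

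Decomposition, lifted or not, gives a product of copies. A factor with empty scope either can be dropped or makes the piece empty. So at most $|\Omega|$ binary products are needed.

Unit propagation and smoothing give products with at most $|\Omega|$ leaves. Shattering, grounding, domain recursion, subsumption and removal of tautologies preserve the ground models.

Skolemization replaces a clause $C\vee\forall y\,\varphi$ by the clauses
$$C\vee\neg\mathsf Z,\qquad\varphi\vee\mathsf Z,\qquad\mathsf Z\vee\mathsf Z',\qquad\varphi\vee\mathsf Z',$$
where $\mathsf Z,\mathsf Z'$ are new predicates on the free variables of $\forall y\,\varphi$. The first two clauses imply the original one. Conversely, a model of the original extends by taking $\mathsf Z=\neg\forall y\,\varphi$ and making $\mathsf Z'$ true. So the piece is unchanged, whatever weights the new predicates receive. ∎

### 8.5 Proof of Theorem 2

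**Upper bound.** Identify each population with $[n]$. For a down-set $\lambda$ of $[n]^{d-1}$, let $Q(k,\lambda)$ be the piece on slices $k,\dots,n$ of the last axis whose assignments are the decreasing sequences of down-sets contained in $\lambda$. Then
$$Q(k,\lambda)=\bigcup_{\lambda'\subseteq\lambda}\{\lambda'\}\times Q(k+1,\lambda'),$$
where $\lambda'$ ranges over down-sets and each $\{\lambda'\}$ is a product of leaves. Since $[n]^2$ has at most $4^n$ down-sets, there are at most $4^{n^{d-2}}$ choices of $\lambda$. The set of all models is the union of the copies of $Q(1,[n]^{d-1})$.

**Rectangles.** A *rectangle* is a set $R=A\times B\subseteq\mathcal M$, with $A\subseteq\{0,1\}^V$ and $B\subseteq\{0,1\}^{\Omega\setminus V}$ for a specified $V$. Its two *sides* are the *inside* $V$ and the *outside* $\Omega\setminus V$. Combining the inside of one member of $R$ with the outside of another always gives a model.

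**Lemma 2.** *A lifted derivation of size $s$ yields a list of $s$ rectangles with the following property. Declare some subsets of $\Omega$ large, so that $\Omega$ is large and no set of size at most one is large. Then every $M\in\mathcal M$ lies in a copy of a listed rectangle whose inside is large and is the union of two sets that are not large.*

For a vertex $v$ of a graph, let $N(v)$ be the set of vertices within distance three of $v$.

**Lemma 3.** *For every degree bound there is $\kappa>0$ such that the following holds. Let $I$ be a uniformly random independent set in a graph obeying the bound. For each $v$ in a vertex set $W$, fix an independent set $J_v\subseteq N(v)$. Then*
$$\Pr[\,I\cap N(v)\ne J_v\text{ for all }v\in W\,]\le\exp(-\kappa|W|).$$
*In particular, $\Pr[I\cap W=\emptyset]\le\exp(-\kappa|W|)$.*

**The hard models.** Let $n$ be sufficiently large, and put $r=\lfloor(n-1)/6\rfloor$. Take a set of $n$ consecutive integers containing $[-3r,3r]$, and call its members *positions*. A *cell* is a $d$-tuple of positions, and its *height* is the sum of its coordinates. A *placement* $\pi$ consists of a bijection from the positions to each population. It identifies cells with atoms.

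A cell is *free* if it lies in $[-r,r]^d$ and has height $0$ or $1$. Free cells of height $0$ are *sites*. Let $G$ be the graph on the free cells that joins $p$ to $p+\delta_e$, where $\delta_e$ is a unit vector. Its degree is at most $d$.

For an independent set $I$ of $G$, let $M_I$ be the symmetric difference of $I$ and the set of cells of height at most $0$. Independence makes $M_I$ a down-set. So $\pi(M_I)$ is a model of $S4_d$ for every $\pi$. All probabilities below refer to a uniformly random $I$.

Put $h=\lceil\sqrt r\,\rceil$. Let $E$ consist of $r+1,\dots,r+h$ and all positions divisible by $h$, so that $|E|=O(\sqrt r)$. A *partial placement* $\sigma$ is the restriction of a placement to sets of positions $K_1,\dots,K_d$, each containing $E$. The cells of $K_1\times\dots\times K_d$ are *known*. Given a rectangle, $\sigma$ *cuts* an edge of $G$ if its two ends are known and lie on different sides. Placements count as partial placements.

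**Lemma 4.** *Fix a rectangle $R$ and a partial placement $\sigma$. Call $I$ covered if $\pi(M_I)\in R$ for some $\pi$ extending $\sigma$. Every cut edge has an end that belongs to no covered $I$. Consequently, if $\sigma$ cuts $t$ edges, then $I$ is covered with probability at most $\exp(-\kappa t/d)$.*

Now fix a lifted derivation of size $s$, with its list of rectangles.

**Lower bound for $d\ge4$.** The sites whose first $d-1$ coordinates have absolute value at most $r/d$ form a $(d-1)$-dimensional grid of side $m=\Theta(n)$. Call a set of cells large if it contains more than a third of this grid.

Apply Lemma 2 under any fixed placement, and absorb the renaming into the placement. For every $I$ we obtain a listed $R$ and a placement $\pi$ such that $\pi(M_I)\in R$ and the inside holds between one and two thirds of the grid.

Such a partition of $[m]^{d-1}$ separates at least $m^{d-2}$ pairs of grid neighbours [5]. Two grid neighbours have a common neighbour in $G$, namely their coordinatewise maximum. So $\pi$ cuts $\Omega(n^{d-2})$ edges. Lemma 4 and a union bound give
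$$1\le s\,(n!)^d\exp(-\Omega(n^{d-2})),$$
and hence $s=2^{\Omega(n^{d-2})}$.

**Lower bound for $d=3$.** Here we cannot afford the factor $(n!)^3$.

The *line* at position $i\in[-r,r]$ of axis $e$ is the set of sites $p$ with $p_e=i$. It has at least $r+1$ sites. A step along a line changes the other two coordinates by $+1$ and $-1$. Consecutive sites are both adjacent in $G$ to their coordinatewise maximum.

Call a set of cells large if at least $r^{0.9}$ lines each contain more than $r/4$ of its members. As before, Lemma 2 gives, for every $I$, a listed $R$ and a placement $\pi$ such that $\pi(M_I)\in R$ and:

**(a)** at least $r^{0.9}$ lines have more than $r/4$ inside sites;

**(b)** fewer than $2r^{0.9}$ lines have more than $r/2$ inside sites. We call these lines *crowded*.

Property (b) holds because the inside is the union of two sets that are not large.

A site $p$ is *clean* for $(R,\pi)$ if $|p_e|<r$ for all $e$, and every independent subset of $N(p)$ equals $I'\cap N(p)$ for some $I'$ with $\pi(M_{I'})\in R$. Other sites are *dirty*. These notions do not depend on $I$.

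**Lemma 5.** *For each rectangle $R$ there is a set $\Sigma_R$ of $2^{o(r)}$ partial placements, each cutting at least $r/6$ edges, with the following property. Every placement that satisfies (a) and (b) and has at most $r^{1.1}$ dirty sites extends a member of $\Sigma_R$. The bound $2^{o(r)}$ is uniform in $R$.*

Suppose first that $(R,\pi)$ has more than $r^{1.1}$ dirty sites. Only $O(r)$ sites have a coordinate equal to $\pm r$. So for at least $r^{1.1}/2$ sites $p$, some independent subset of $N(p)$ never occurs. By Lemma 3, the probability that $\pi(M_I)\in R$ is at most $\exp(-\kappa r^{1.1}/2)$.

All other pairs $(R,\pi)$ are handled by Lemmas 4 and 5. Since every $I$ is accounted for,
$$1\le s\,(n!)^3\exp(-\kappa r^{1.1}/2)+s\,2^{o(r)}\exp(-\kappa r/18).$$
Therefore $s=2^{\Omega(n)}$. ∎

### 8.6 Proof of Lemma 2

For a piece $(V,A)$, let $B$ be the set of all $b$ such that $(a,b)\in\mathcal M$ for every $a\in A$. List the rectangle $A\times B$. Since $\mathcal M$ is closed under renaming, the rectangle of a copy is the corresponding copy of the rectangle.

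Start at $(\Omega,\mathcal M)$. We descend through copies of pieces, keeping the scope large and keeping $M$ in the rectangle.

At a union, move to a member that contains $M|_V$. Shrinking $A$ can only enlarge $B$, so $M$ stays in the rectangle.

At a product $A_1\times A_2$, move to a factor with large scope if there is one, say $(V_1,A_1)$. Then $M$ stays in the rectangle, because $A_1\times\{M|_{V_2}\}\subseteq A$.

Each move goes to a copy of an earlier piece. We never reach a leaf, because the scope is large and the piece is nonempty. So the descent stops at a product whose two factors have scopes that are not large. ∎

### 8.7 Proof of Lemma 3

Greedily choose a constant fraction of $W$ at pairwise distance at least ten. The balls of radius four around the chosen vertices are disjoint, and no edge joins two of them.

Condition on $I$ outside these balls. Its restrictions to the balls are then independent, and each is uniform on a family of bounded size. For the ball around $v$, this family contains $J_v$, because all neighbours of $J_v$ lie in the ball. So each chosen $v$ independently satisfies $I\cap N(v)=J_v$ with probability at least a positive constant.

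For the last claim, take $J_v=\{v\}$. ∎

### 8.8 Proof of Lemma 4

Let $\{p,p+\delta_e\}$ be cut, and put $i=p_e$. Let $x$ and $y$ be the individuals that $\sigma$ places at $i$ and $i+1$ on axis $e$.

Choose $j\in[r+1,r+h]$ so that $k=-i-j$ is divisible by $h$. Then $|k|\le3r$, and $j,k,0\in E$. Consider the two cells that have $i$ and $i+1$ on axis $e$, and $(j,k,0,\dots,0)$ on the other axes. They are known and are not free. In every $M_I$, the first is true and the second is false.

Suppose that $p\in I$ and $p+\delta_e\in I'$, where $I$ and $I'$ are covered through $\pi$ and $\pi'$. Take the member of $R$ that agrees with $\pi(M_I)$ on the side of $p$ and with $\pi'(M_{I'})$ on the other side. It makes $p$ false and $p+\delta_e$ true, while the two cells above keep their values. The slices of $x$ and $y$ are then not nested, which is a contradiction.

Thus $t$ cut edges give at least $t/d$ vertices that every covered $I$ avoids. Lemma 3 gives the probability bound. ∎

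### 8.9 Proof of Lemma 5

Fix $R$ and a placement $\pi$ as in the statement. We construct a restriction $\sigma$ of $\pi$, show that it cuts many edges, and then count the possible $\sigma$.

If $p$ is clean, then each vertex of $N(p)$ belongs to some $I'$ with $\pi(M_{I'})\in R$. By Lemma 4, no edge within $N(p)$ is cut by $\pi$. Hence:

$$\text{if }p\text{ is clean, then all of }N(p)\text{ lies on one side.}\tag{1}$$

**The known positions.** Call a position in $[-r,r]$ on an axis a *gap* if its line has no clean inside site. Position $r$ is a gap. Put $g=\lceil r^{0.2}\rceil$. On each axis, divide $[-r,r]$ into consecutive *blocks* by cutting after every $g$-th gap. Every block contains a gap. Every block except the last contains exactly $g$ gaps, and the last contains at most $g$.

A block is *long* if it has more than $\sqrt r$ positions. *Select* the long blocks and the blocks adjacent to them. There are $O(\sqrt r)$ selected blocks. Let $K_e$ be the union of $E$ and the selected blocks of axis $e$, and let $\sigma$ be the restriction of $\pi$ to these sets.

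**Many edges are cut.** Call an inside site *deep* if all three of its coordinates lie in long blocks. We claim that only $O(r^{1.6})$ inside sites are not deep.

There are $O(r^{1.5})$ sites with a coordinate of absolute value above $r-\sqrt r$. Let $p$ be any other inside site that is not deep. Some coordinate $p_e$ is within $\sqrt r$ of a gap. Walk from $p$ along a line of another axis until coordinate $e$ reaches that gap. If all sites of the walk were clean, then by (1) its last site would be clean and inside, which is impossible at a gap. So $p$ is within $\sqrt r$ steps of a dirty site along some line. There are $O(r^{1.1}\sqrt r)$ such sites, which proves the claim.

Each site lies on three lines. By averaging, one of the lines in (a) has only $O(r^{0.7})$ inside sites that are not deep. It therefore has at least $r/5$ deep sites. By symmetry, assume that it belongs to axis 1.

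The lines of axis 2 through these deep sites are disjoint. Discard the crowded ones, and those with at least $g$ dirty sites. This removes at most $3r^{0.9}$ lines, so at least $r/6$ remain.

Each remaining line contains an outside site. Walk along it from the deep site $p$ to a nearest outside site $p'$. All sites before $p'$ are inside, so any of them with a gap as a coordinate is dirty.

The first coordinate starts in a long block and moves monotonically by unit steps. If it passed beyond an adjacent block, the sites before $p'$ would include $g$ sites whose first coordinate is a gap. This is impossible, as the line has fewer than $g$ dirty sites. The same holds for the third coordinate, and the second is constant. So every site of the walk is known.

The last two sites of the walk lie on different sides. Their coordinatewise maximum is known, so one of the two edges joining it to them is cut. Every edge of $G$ contains exactly one site, so different lines give different edges. Thus $\sigma$ cuts at least $r/6$ edges.

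**There are few possible $\sigma$.** Call a position *two-sided* if its line has both a clean inside site and a clean outside site.

**Lemma 6.** *Suppose that position $i$ of some axis is two-sided for both $(R,\pi)$ and $(R,\pi')$. If $\pi$ and $\pi'$ place the same individual at $i$ on this axis, then they place the same individual at $i+1$.*

The selected blocks contain $O(g\sqrt r)=O(r^{0.7})$ gaps. A line with no clean outside site is crowded or has more than $r/2$ dirty sites, so there are $O(r^{0.9})$ such lines. Hence only $O(r^{0.9})$ positions in selected blocks are not two-sided.

Record the endpoints of the selected blocks. Also record the following positions, together with the individuals placed at them:

- the positions in $E$;
- the first position of each selected block;
- each other position of a selected block whose predecessor is not two-sided.

This record has $O(r^{0.9}\log r)=o(r)$ bits. By Lemma 6 and induction along each block, two placements with the same record have the same $\sigma$. Let $\Sigma_R$ be the set of all $\sigma$ that arise. ∎

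### 8.10 Proof of Lemma 6

Let $R=A\times B$, and let $e$ be the axis. Let $x$ be the common individual at $i$. Let $y$ and $y'$ be the individuals at $i+1$ under $\pi$ and $\pi'$, and suppose that $y\ne y'$. We write $(z,u)$ for the atom $\mathsf S_e(z,u)$.

Take a clean inside site $p$ for $\pi$ on the line at $i$, and a consecutive site $\hat p$ on that line. The cells $p$, $p+\delta_e$, $\hat p$ and $\hat p+\delta_e$ lie in $N(p)$, so they are inside by (1). Under $\pi$ they are atoms $(x,u)$, $(y,u)$, $(x,\hat u)$ and $(y,\hat u)$.

Since $p$ is clean, $R$ contains models $\pi(M_{I_0})$ and $\pi(M_{I_1})$ with
$$I_0\cap N(p)=\{p\},\qquad I_1\cap N(p)=\{p+\delta_e\}.$$
Their inside parts $a_0,a_1\in A$ satisfy
$$a_0(x,u)=0,\qquad a_1(y,u)=1,\qquad a_1(x,\hat u)=1,\qquad a_1(y,\hat u)=0.$$
They also agree on every inside atom $(z,u)$ with $z\notin\{x,y\}$, because its cell is not free.

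In the same way, a clean outside site for $\pi'$ gives tuples $v,\hat v$ and assignments $b_0,b_1\in B$ with
$$b_0(x,v)=0,\qquad b_1(y',v)=1,\qquad b_1(x,\hat v)=1,\qquad b_1(y',\hat v)=0.$$
These agree on every outside atom $(z,v)$ with $z\notin\{x,y'\}$.

In the model $(a_0,b_1)$, the slice of $x$ contains $\hat v$ and the slice of $y'$ does not. So the slice of $y'$ is contained in that of $x$. As $(x,u)$ is false, so is $(y',u)$. Because $y'\notin\{x,y\}$, replacing $a_0$ by $a_1$ does not change this atom, whichever side it lies on. Thus $(y',u)$ is false in $(a_1,b_1)$.

The symmetric argument, starting from $(a_1,b_0)$, shows that $(y,v)$ is false in $(a_1,b_1)$. But $(y,u)$ and $(y',v)$ are true in this model. The slices of $y$ and $y'$ are therefore not nested, which is a contradiction. ∎

### 8.11 Proof of Proposition 3

Let $k=2\lfloor n/8\rfloor$. There is a constant $\eta>0$ such that, for all large even $k$, some cubic graph $H$ on $[k]$ has at least $\eta|U|$ edges leaving every set $U$ with $|U|\le k/2$ [4]. Write $i\sim i'$ if $i$ and $i'$ are equal or adjacent in $H$.

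Name $4k$ distinct individuals $x'_i,x_i,y_i,y'_i$ for $i\in[k]$. Let $M_\emptyset$ make exactly the following atoms true:

- $\mathsf F(x'_{i'},x_i)$ and $\mathsf F(y_i,y'_{i'})$, for $i\sim i'$;
- $\mathsf F(x'_i,y_j)$, $\mathsf F(x_i,y'_j)$ and $\mathsf F(x'_i,y'_j)$, for all $i,j$.

Let $G$ now be the graph that joins $\mathsf F(x_i,y_j)$ to $\mathsf F(x'_{i'},y_j)$ for $i'\sim i$, and to $\mathsf F(x_i,y'_{j'})$ for $j'\sim j$. Its degree is at most eight. For a set $I$ of vertices of $G$, let $M_I$ be $M_\emptyset$ with the atoms of $I$ flipped.

All true atoms point forward in the layer order $x',x,y,y'$, and all atoms from the first layer to the last are true. It follows that $M_I$ is transitive exactly when $I$ is independent.

Consider a rectangle and an edge of $G$ whose ends lie on different sides. One end belongs to no $I$ with $M_I$ in the rectangle. Otherwise, combining two members would flip both ends and violate transitivity.

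Call a set of atoms large if it contains more than a third of the $k\times k$ array of atoms $\mathsf F(x_i,y_j)$. By Lemma 2, for every independent $I$ the model $M_I$ lies in one of at most $s\cdot n!$ rectangles whose inside holds between one and two thirds of the array.

Fix such a rectangle. Two independent uniform entries $(i,j)$ and $(i',j')$ lie on different sides with probability at least $4/9$. Comparing each with $(i',j)$, we may assume by symmetry that $(i,j)$ and $(i',j)$ lie on different sides with probability at least $2/9$. If column $j$ has $m_j$ entries on its minority side, this gives $\sum_jm_j\ge k^2/9$.

By expansion, at least $\eta k^2/9$ pairs $(i,j),(i',j)$, with $ii'$ an edge of $H$, lie on different sides. Each pair has the common neighbour $\mathsf F(x'_i,y_j)$ in $G$. So $\Omega(n^2)$ edges of $G$ have their ends on different sides.

By Lemma 3, the rectangle contains $M_I$ with probability $\exp(-\Omega(n^2))$. Hence $1\le s\cdot n!\cdot\exp(-\Omega(n^2))$, and $s=2^{\Omega(n^2)}$. ∎

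## References

1. A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems* 64, 2020.
2. A. Bart, F. Koriche, J.-M. Lagniez, P. Marquis. Symmetry-driven decision diagrams for knowledge compilation. *ECAI*, 2014.
3. P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.
4. B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9, 1988.
5. B. Bollobás, I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica* 11, 1991.
6. S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.
7. C. Brewbaker. A combinatorial interpretation of the poly-Bernoulli numbers and two Fermat analogues. *Integers* 8, A02, 2008.
8. P. Ďuriš, J. Hromkovič, S. Jukna, M. Sauerhoff, G. Schnitger. On multi-partition communication complexity. *Information and Computation* 194, 2004.
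9. R. de Haan. Expressing linear orders requires exponential-size DNNFs. arXiv:1807.06397, 2018.
10. P. Dilkas, V. Belle. Synthesising recursive functions for first-order model counting: challenges, progress, and conjectures. *KR*, 2023.
11. I. Gessel, G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics* 58, 1985.
12. M. Jaeger. Lower complexity bounds for lifted inference. arXiv:1204.3255, 2012.
13. S. M. Kazemi, A. Kimmig, G. Van den Broeck, D. Poole. New liftable classes for first-order probabilistic inference. *NIPS*, 2016.
14. D. E. Knuth. Parades and poly-Bernoulli bijections. Manuscript, 2024. See also OEIS A370963.
15. Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.
16. O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR* 70, 2021.
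17. B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society* 5, 1973.
18. P. A. MacMahon. *Combinatory Analysis*, volume 2. Cambridge University Press, 1916.
19. Q. Meng, J. Pu, H. Niu, Y. Wang, Y. Wang, O. Kuželka. On knowledge compilation for two-variable first-order logic. arXiv:2605.11796, 2026.
20. J. Tóth, O. Kuželka. Lifted inference with linear order axiom. *AAAI*, 2023.
21. J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877, 2026.
22. T. van Bremen, O. Kuželka. Lifted inference with tree axioms. *Artificial Intelligence* 324, 2023.
23. G. Van den Broeck, W. Meert, A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.
24. G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*, 2011.
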